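# Predicting Backpropagation Is PSPACE-Hard Even for Networks without Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single tanh neuron trained by gradient descent on the sum of the squared errors over $m$ binary instances. We show that it is PSPACE-hard to decide whether the error tends to zero, even if every target is the majority sign of its input. This holds for the gradient flow and for every learning rate up to $m^{-2}$, from all initial weights of norm at most $1/m$. In our examples, success, when it occurs, takes time doubly exponential in a power of the number of inputs. For general binary training sets, deciding whether the error can be lowered by one unit along a path on which it never exceeds its initial value is PSPACE-complete.

## 1. Introduction

Sontag and Sussmann [13] showed that the squared error of one sigmoidal neuron can have a spurious local minimum on binary data. Their proof turns the error into a rational function, and they point out that this makes properties of its local minima decidable. They also discuss linearly separable data. There, descent always succeeds for a modified cost function [14], and the counterexample of Brady, Raghavan, and Slawny [4] depends on targets lying strictly inside the range of the sigmoid.

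For separable data with targets $\pm1$, the error has no critical points at all (cf. [7]). One might therefore hope that in this case the outcome of training is easy to foresee. We show that it is PSPACE-hard to foresee, even when the all-ones weight vector separates the data. The perceptron rule makes at most $n^2$ mistakes on such a set with $n$ inputs. We also determine the cost of the decidability observed in [13] for one basic question: whether given weights can be improved without first climbing above their error is PSPACE-complete.

Earlier lower bounds for one sigmoidal neuron concern the minima of the error. With real inputs there can be exponentially many [2], and minimizing the error is NP-hard [11]. For larger nets, training is $\exists\mathbb R$-complete [1]. The closest result on the course of training is that of Chatziafratis, Roughgarden, and Wang [6], who prove PSPACE-hardness for *online* gradient descent with examples presented in a prescribed order. Šíma and Orponen [12] simulate discrete computations by continuous Hopfield nets, and Welper [17] traces Turing machines by training specially designed nets. In our examples the order of the instances plays no part, every step lowers the error, and the optimal classifier is known in advance. For the cross-entropy loss, descent with small steps always succeeds on separable data [15].

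Our setting is as follows. A *binary training set* is a list of $m$ inputs $b\in\{1,-1\}^n$ with targets $o_b=\pm1$. Repetitions are allowed and are written out. The error is

$$E(x)=\sum_b\big(\tanh\langle b,x\rangle-o_b\big)^2. \tag{1.1}$$

For a learning rate $\eta>0$, the *trajectory* $x(t)$ is the piecewise linear interpolation of

$$x(t+\eta)=x(t)-\eta\nabla E(x(t)),\qquad t=0,\eta,2\eta,\ldots \tag{1.2}$$

For $\eta=0$ it is the solution of $\dot x=-\nabla E(x)$.

**Remark 1.1.** All our targets will equal 1. Negating an input together with its target does not change $E$. So, as in [13], the first input can be made constant and its weight regarded as a threshold.

The construction rests on three ideas. First, a reversible computation can be written as an algebraic curve that winds exponentially many times around a circle. The winding comes from repeated angle doubling, as in Nesterov's Chebyshev–Rosenbrock function (see [8]); encoding computations as paths in semialgebraic sets goes back to Reif [10]. Second, an instance on which the neuron is saturated contributes approximately a constant plus an exponential monomial. The monomial is positive or negative according as the instance is classified correctly or not. Such instances can build a gently sloping valley along the curve. Third, as in [13], other instances hold the remaining weights in place. If the end of the valley is reached, this hold is broken and all misclassified instances are corrected.

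The examples have polynomial but large size, and only a small fraction of their instances is misclassified in the limit. We do not know whether the question "does the error tend to zero?" is decidable in general.

## 2. The example

Call a permutation $\pi$ of $\{0,1\}^K$ *local* if each coordinate of $\pi$ and of $\pi^{-1}$ depends on at most three bits. Given $\beta^0$ with first bit 0, put $\beta^t=\pi^t(\beta^0)$ for $t\in\mathbb Z$. Call the orbit *marked* if some $\beta^t$ has first bit 1. Standard results on reversible computation give the following (cf. Appendix A).

**Lemma 2.1.** For each language $\mathcal L$ in PSPACE, a polynomial-time algorithm turns a word into a local permutation and a point $\beta^0$ whose orbit is marked if and only if the word is not in $\mathcal L$.

By adding idle bits, we assume that $K$ exceeds the length of the word and a large absolute constant. The letter $C$ denotes absolute constants, not always the same. We write $|\cdot|$ for the Euclidean norm. Put

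$$k=K^2,\qquad D=K^3,\qquad M=K^{21},$$

and let $\Lambda$ be the power of 2 in $[K^4,2K^4)$.

**The curve.** Extend $\pi$ and $\pi^{-1}$ multilinearly, and let $\sigma(r)=3r^2-2r^3$ act on vectors coordinatewise. For $Y=(Y',Y'')\in\mathbb R^K\times\mathbb R^K$ define

$$\begin{aligned}
\Phi_0(Y)&=(\sigma Y',\ \sigma Y'), & \Phi_1(Y)&=(\sigma Y',\ \pi\sigma Y'),\\
\Phi_2(Y)&=(\pi^{-1}\sigma Y'',\ \sigma Y''), & \Phi_3(Y)&=(\sigma Y'',\ \sigma Y'').
\end{aligned}$$

We measure arguments of complex numbers in quarter turns. For $l=0,\ldots,3$, let $h_l$ be the piecewise linear function that equals 1 at the integers congruent to $l$ modulo 4 and 0 at the other integers. Let $c>0$ be a small absolute constant, chosen in Lemma 3.1. By the Weierstrass theorem, fix rational polynomials $P_l$ in $\operatorname{Re}z,\operatorname{Im}z$ with

$$P_l(1)=h_l(0),\qquad |P_l(z)-h_l(\arg z)|\le c\quad\text{for }\tfrac12\le|z|\le2.$$

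The variables are $X=(\tau,z_1,\ldots,z_{2K},Y,\rho)$, with the $z_j$ complex, so $X\in\mathbb R^d$ for $d=6K+2$. Put $z_0=1+\mathrm i\tau$. Let $g:\mathbb R^d\to\mathbb R^{d-1}$ have the components

$$z_j-z_{j-1}^2\big(2-|z_{j-1}|^2\big)\quad(1\le j\le 2K),\qquad Y-\sum_lP_l(z_{2K})\Phi_l(Y),\qquad \rho^2+2Y_1-1. \tag{2.1}$$

It vanishes at $X^0=(0,1,\ldots,1,(\beta^0,\beta^0),1)$.

Substitute $X_i=X^0_i+8(e^{2v_i}-1)$. Let $N_0$ be a fixed positive integer that clears all denominators in $|g|^2$, and put

$$T=e^{2Dv_1},\qquad Q(v)=K^7N_0|g|^2-T=\sum_\alpha c_\alpha e^{2\langle\alpha,v\rangle}. \tag{2.2}$$

Then $Q(0)=-1$. Each component of $g$ has bounded degree, bounded coefficients, and boundedly many variables. Hence $\sum|c_\alpha|\le CK^8$, and $\sum_i|\alpha_i|\le C$ for all terms except $-T$.

**The integer forms.** We list linear forms $u_j=\langle a^j,q\rangle$ in the variables $q=(w,y,p,v)\in\mathbb R^{d+3}$.

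| Form | Number of copies |
|---|---|
| $2w+y$ | $100M$ |
| $2w-y,\ \ 2w+p,\ \ 2w-p$ | $M$ each |
| $2w+ky+\Lambda p-\langle\alpha,v\rangle$ | $2c_\alpha$, for each $c_\alpha>0$ |
| $-4w-2ky+\Lambda p+2\langle\alpha,v\rangle$ | $-c_\alpha$, for each $c_\alpha<0$ |

The forms in the first two rows are *anchors*, and the others are *terms*. The term coming from $-T$ is the *trigger*. We call the value of a form its *margin*. The coordinates of every $a^j$ have positive sum.

**The binary inputs.** Let $L=4\Lambda$. There are $n=(d+3)L$ inputs, in one block of length $L$ for each coordinate of $q$. Index the positions in a block by the field $\mathbb F_L$, and label the blocks by distinct elements $i\in\mathbb F_L$.

For each listed vector $a$, choose functions $B_i:\mathbb F_L\to\{1,-1\}$ with sums $2a_i$. Include, with target 1, the $N=L^2(L-1)$ inputs

$$b(i,r)=B_i(\gamma_1r+\gamma_2+\gamma_3i),\qquad \gamma_1,\gamma_2,\gamma_3\in\mathbb F_L,\quad\gamma_1\neq0. \tag{2.3}$$

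Every input has more entries $1$ than $-1$, so its target is its majority sign. We have $K^5\le n\le CK^5$ and $K^{33}\le m\le CK^{33}$, and the training set is computable from the word in polynomial time.

**Theorem 1.** *For this training set, let $0\le\eta\le m^{-2}$ and $|x(0)|\le1/m$.*

1. *If the word is in $\mathcal L$, then $E(x(t))\to0$, but $E(x(t))\ge1$ for $t\le\exp\exp(n^{1/3})$.*
2. *Otherwise, the output of the neuron on some training input converges to the negative of its target.*

*In particular, deciding whether the error tends to zero is PSPACE-hard for binary training sets labeled by majority.*

A variant of the example, which is not separable, has spurious local minima.

**Theorem 2.** *The following problem is PSPACE-complete. Given a binary training set and weights $x^0$, specified by rational numbers $e^{2x^0_i}$, is there a path from $x^0$ in $\{E\le E(x^0)\}$ to a point where $E\le E(x^0)-1$?*

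*It remains hard under the following promise: either $E$ decreases strictly along some such path, or there is no such path and the component of $x^0$ in $\{E\le E(x^0)\}$ is compact and contains a local minimum that is not global.*

## 3. Proof of Theorem 1

We begin with the valley. Let $\Omega$ be the path component of $X^0$ in $\{|g|\le c,\ |\tau|\le c\}$.

**Lemma 3.1.** If $c$ is small enough, then $\Omega\subseteq[-2,2]^d$ and the following hold on $\Omega$.

(a) If the orbit is marked, then $\tau\le C(|g|+2^{-K})$.

(b) If it is not marked, the Jacobian of $g$ in the variables other than $\tau$ is invertible. The vector $V$ in the kernel of $dg$ with $V_\tau=1$ satisfies $|V|\le C^K$.

*Proof.* Follow any path in $\Omega$ from $X^0$. Since $r^2(2-r^2)=1-(1-r^2)^2$, induction on $j$ shows that $|z_j|$ is within $2c$ of 1. Choose the arguments continuously, starting at 0. Then $|\arg z_j-2\arg z_{j-1}|\le C|g|$, so $\vartheta=\arg z_{2K}$ satisfies

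$$|4^{-K}\vartheta-\arg z_0|\le C|g|. \tag{3.1}$$

Let $\Gamma$ be the piecewise linear curve given, for $t\in\mathbb Z$, by

$$\Gamma(4t-1)=\Gamma(4t)=(\beta^t,\beta^t),\qquad \Gamma(4t+1)=\Gamma(4t+2)=(\beta^t,\beta^{t+1}).$$

Suppose $\vartheta\in[i,i+1]$ with $i$ an integer, and read subscripts modulo 4. Only $h_i$ and $h_{i+1}$ can be nonzero at $\vartheta$. The maps $\Phi_i,\Phi_{i+1}$ read only coordinates in which $\Gamma$ is constantly 0 or 1 on this interval, and they send $\Gamma(\vartheta)$ to $\Gamma(i)$ and $\Gamma(i+1)$. Also, $\sigma'(0)=\sigma'(1)=0$.

Consequently, if $r=|Y-\Gamma(\vartheta)|_\infty\le1$, then $\sum h_l(\vartheta)\Phi_l(Y)$ is within $Cr^2$ of $\Gamma(\vartheta)$, and its Jacobian in $Y$ has norm at most $Cr$. Both bounds refer to the maximum norm. Replacing $h_l$ by $P_l$ adds at most $Cc$ to each. These constants do not depend on $c$.

Equation (2.1) now gives $r\le Cr^2+Cc$. Initially $r=0$, so for small $c$ continuity yields $r\le2Cc$ along the whole path. We fix $c$ so small that also $r\le1/8$ and the Jacobian of $\sum P_l\Phi_l$ in $Y$ has norm at most $1/2$. The bound on $\Omega$ follows.

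If the orbit is marked, then $\beta^t_1=1$ for some $0<t<2^K$. At $\vartheta=4t$ the last component of $g$ would be at least $3/4$. So $\vartheta<4\cdot2^K$, and (3.1) gives (a).

If it is not marked, then $|Y_1|\le1/8$ and $\rho^2\ge1/2$. The Jacobian in (b) is block triangular, and its $2K+2$ diagonal blocks have bounded inverses in the maximum norm. Solving for the blocks of $V$ in order multiplies their size by at most $C$ each time. ∎

**Lemma 3.2.** Suppose that $Q\le-1/2$ and $T\le K^6$ along a path starting at $v=0$. Then $|v|_\infty\le1/4$ on the path. If the orbit is marked, then $T<2$ on the path. If not, the vector $V$, written in the coordinates $v$, satisfies $|V|\le C^K$ and $\langle\nabla Q,V\rangle\le-1$.

*Proof.* We have $|g|^2\le TK^{-7}\le1/K$ and $1/2\le T\le K^6$. So $|g|$ and $|\tau|$ are less than $c$, and $X$ stays in $\Omega$. This gives $|v|_\infty\le1/4$.

At $T=2$ we would have $\tau\ge K^{-3}$ and $|g|\le CK^{-7/2}$, which contradicts (a). In case (b), $\langle\nabla Q,V\rangle=-2DTV_1$, and $V_1\ge1/C$. ∎

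We turn to the trajectory. Put

$$\ell(u)=\frac1{(1+e^u)^2},\qquad \lambda(u)=-\ell'(u)=\frac{2e^u}{(1+e^u)^3},$$

so that $E=4\sum_b\ell(2\langle b,x\rangle)$. Direct differentiation gives

$$|(\log\lambda)'|\le2\ \text{ everywhere},\qquad(\log\lambda)'(u)\le-\tfrac14\ \text{ for }u\ge-\tfrac14. \tag{3.2}$$

The Hessian of $E$ has norm at most $8nm\le m^2$, so $E(x(t))$ is nonincreasing.

Write $x=\bar x+\zeta/2$, where $\bar x$ equals $q_i/4$ throughout block $i$ and $\zeta$ has sum zero on each block. For an input $b$ belonging to the form $u_j$,

$$2\langle b,x\rangle=u_j(q)+\langle b,\zeta\rangle.$$

We multiply time by the constant $16N/\Lambda$. The next lemma is derived in Appendix B.

**Lemma 3.3.** As long as $|\zeta|\le K^{-30}$ and all anchor margins are at least $-1/8$,

$$\dot q=\sum_jf_ja^j,\qquad f_j=(1+e_j)\lambda(u_j),\qquad|e_j|\le C\big(\sqrt n\,|\zeta|+K^{-28}\bar\lambda\big)\le K^{-27}, \tag{3.3}$$

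where $\bar\lambda$ is the mean of the $\lambda(u_j)$. Let $A$ and $S$ be the sums of the *forces* $f_j$ over the anchors and over the terms. Then $Z=e^{8w}|\zeta|^2$ satisfies

$$\dot Z\le\Lambda\,(CS-A/C)\,Z. \tag{3.4}$$

We follow the trajectory through three stages. In the first two we use the time $s$ given by $ds=2e^{-4w}dt$, and denote $d/ds$ by a prime. The equations for $q$ and $Z$ keep their form, with the forces now equal to $1+e_j$ times

$$e^{-2h}(1+e^{-u})^{-3}\ \text{ if }u=2w+h,\qquad e^{h}(1+e^{u})^{-3}\ \text{ if }u=-4w+h. \tag{3.5}$$

The first stage lasts as long as all anchor margins are at least $-1/8$ and

$$-1/k\le y\le10,\quad|\Lambda p|\le1,\quad|\zeta|\le K^{-30},\quad|v|_\infty\le1,\quad T\le K^6. \tag{3.6}$$

These conditions hold strictly at the start, since $|q(0)|,|\zeta(0)|\le CK^{-33}$. Let $y_*=\frac14\log100$.

**Lemma 3.4.** If the orbit is marked, the first stage never ends, $w\to\infty$, and $\zeta\to0$. Otherwise it ends, later than $\exp\exp(n^{1/3})$ in the original time, at a point where

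$$T=K^6,\quad w\ge e^{2k},\quad|v|_\infty\le\tfrac14,\quad|y-y_*|+|p|\le Ce^{-2k},\quad Z\le1.$$

*Proof.* During this stage, (3.5) gives

$$M/C\le A\le CM,\qquad S\le CK^8e^{-2ky}\le CK^8,\qquad|v'|,|\nabla Q|\le CK^9.$$

Any two anchor vectors have inner product at least 3. Hence all anchor margins increase, and $M/C\le w'\le CM$. By (3.4), $Z$ does not increase, so $|\zeta|\le CK^{-33}e^{-4w}$. Since $\bar\lambda\le Ce^{-4w}$, we also have $|e_j|\le Ce^{-4w}$.

For a pair of anchor margins $2w\pm h$ with $h\ge0$, (3.2) gives

$$e^{h/2}\le\lambda(2w-h)/\lambda(2w+h)\le e^{4h}.$$

As $e^4<100<e^5$, it follows that $y'\ge M/C$ when $y\le1$ and that $y'<0$ at $y=10$. At $p=\pm1/\Lambda$ the anchors push $p$ toward zero with force at least $M/(C\Lambda)$, which exceeds $\Lambda S$. Thus the stage can end only through one of the last two conditions in (3.6).

Write $Q=Q_+-Q_-$ according to the signs of the $c_\alpha$, and put

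$$\Psi=\tfrac M2\big(100e^{-2y}+e^{2y}+e^{-2p}+e^{2p}\big),\qquad U=\Psi+e^{-2ky}\big(e^{-2\Lambda p}Q_+-e^{\Lambda p}Q_-\big).$$

The force of an anchor is $e^{-2h}(1+O(e^{-2w}))$. The force of a term is $e^{-2h}$ or $e^h$, times $1+O(K^6e^{-2w})$. Since $\Lambda K^{14}\le M$, we get

$$(y,p,v)'=-\nabla U+O(Me^{-2w}). \tag{3.7}$$

From some time $s_0\le Ck/M$ on, $y\ge1$ and $w\ge2k$, and therefore $(y,p)'=-\nabla\Psi+O(Me^{-2k})$. The function $\Psi$ has Hessian at least $M$ times the identity, and its minimum is at $(y_*,0)$. So from time $s_1=s_0+2k/M$ on,

$$|y-y_*|+|p|\le Ce^{-2k}.$$

We have $e^{-2ky_*}=10^{-k}$ and $\Psi-\min\Psi\le CMe^{-4k}$. Hence, for $s\ge s_1$,

$$U=\min\Psi+10^{-k}\big(Q+O(e^{-k})\big),\qquad v'=10^{-k}\big(-\nabla Q+O(e^{-k})\big). \tag{3.8}$$

Since $s_1\le CK^{-19}$, up to time $s_1$ we have $|v|\le CK^{-10}$ and $Q\le-1+C/K$. By (3.7), $U'\le CM^2e^{-4w}$, so $U$ can rise by at most $CMe^{-8k}$ after time $s_1$. By (3.8), $Q\le-1/2$ throughout the stage. Lemma 3.2 therefore applies to the trajectory, preceded by the segment from 0 to $v(0)$. In particular, the stage can end only at $T=K^6$.

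If the stage never ends, then $s\to\infty$, because bounded $s$ would give bounded $w$ and a positive lower bound on $ds/dt$. In the marked case $T<2$ always, and the assertions follow.

In the unmarked case $|\nabla Q|\ge C^{-K}$, which is much larger than $e^{-k}$. By (3.8), $Q$ decreases at a rate bounded away from zero. As $Q\ge-K^6$, the stage ends.

After $s_1$, the coordinate $v_1$ must travel at least $1/D$ at speed at most $CK^910^{-k}$. This takes more than $e^{2k}+1$ units of $s$. During the last unit $w\ge e^{2k}$, so this unit alone lasts longer than $\exp\exp k$ in the original time. Finally, $k\ge n^{1/3}$. ∎

In the marked case the margin of the trigger tends to $-\infty$, which proves part 2 of the theorem. In the unmarked case its inputs are still misclassified at the end of the first stage, which proves the time bound in part 1. It remains to show that $E\to0$ in this case.

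**Lemma 3.5.** If the orbit is not marked, the trajectory reaches a point where

$$p=1/K,\quad 0\le y\le3,\quad|v|_\infty\le\tfrac12,\quad v_1>0,\quad w\ge e^{2k}-1,\quad Z\le e^{C\Lambda}.$$

*Proof.* Let the second stage last as long as

$$-1/\Lambda\le p\le1/K,\quad|y-y_*|\le1+p,\quad|v|_\infty\le\tfrac12,\quad T\ge K^6/2,\quad|\zeta|\le K^{-30}.$$

Every vector $a^j$ increases $w+p$, so $w\ge e^{2k}-1$. Thus the anchor margins are large and the trigger margin is negative.

The anchors contribute $O(M/K)$ to $p'$. At $p=-1/\Lambda$ their contribution is positive, as is that of the terms. When $|y-y_*|=1+p$, the anchors push $y$ toward $y_*$ with force at least $M/C$, and every term decreases $|y-y_*|-p$ because $\Lambda>2k$. So the stage cannot end through either of these two conditions.

Let $f_*$ be the force of the trigger. By (3.5),

$$f_*\ge e^{\Lambda p-2ky}\,T/9,\qquad S-f_*\le CK^8e^{\Lambda p-2ky}\le CK^2f_*.$$

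Hence $Df_*\le v_1'\le3Df_*$. Moreover, $S$ and all $|v_i'|$ with $i>1$ are at most $Cv_1'/K$. It follows that $T$ increases, that the other $v_i$ move by at most $C/K$, and that $\int S\,ds\le1$. By (3.4), $Z\le e^{C\Lambda}$, so the condition on $\zeta$ holds strictly.

Since $v_1'$ is bounded away from zero, the stage ends, with $v_1=1/2$ or $p=1/K$. While $v_1\ge1/4$ we have $f_*\ge e^{D/2-6k}/C\ge M$, and so $p'\ge\Lambda f_*/2\ge v_1'$. As $p$ cannot increase by $1/4$, the stage ends with $p=1/K$. ∎

**Lemma 3.6.** From that point the trajectory reaches one where all margins are at least $K$ and $|\zeta|\le K^{-30}$.

*Proof.* We return to the time $t$. Let $W$ be the value of $w$ at the point given by Lemma 3.5. There, every term has margin at least $-4W+K^3/2$, and every anchor has margin at least $2W-3$.

Let $I=\int S\,dt$ and $J=\int A\,dt$, starting from this point. Let the third stage last as long as $J\le I$, $|\zeta|\le K^{-30}$, all anchor margins are nonnegative, and some term has margin at most $K$.

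Two term vectors have inner product at least $\Lambda^2/2$. A term and an anchor have inner product at least $-2\Lambda$, and two anchors have positive inner product. So during this stage

$$u_{\rm term}\ge-4W+K^3/2+\Lambda^2I/4,\qquad u_{\rm anchor}\ge2W-3-2\Lambda I. \tag{3.9}$$

The first inequality gives $I\le16W/\Lambda^2$. Hence all anchor margins exceed $W$, and $w\ge W/2$. By (3.4), $Z\le e^W$, so $|\zeta|^2\le e^{-3W}$.

Since $\lambda(u)\le2e^{-2u}$, we have

$$A\le CMe^{-4W+4\Lambda I}\le CMe^{-3W}.$$

For $u\le K$ we have $\lambda(u)\ge\frac14\min(e^u,e^{-2K})$, and therefore

$$S\ge\tfrac15\min\big(e^{-4W+K^3/2+\Lambda^2I/4},\ e^{-2K}\big)>2A.$$

So the condition $J\le I$ persists. As $S$ is bounded away from zero and $I$ is bounded, the stage ends in finite time. It can only end with all term margins at least $K$. ∎

At this point $E\le4me^{-2(K-1)}<1$. Since $E$ does not increase, all inputs are classified correctly from then on. For $u\ge0$ we have $\lambda(u)\ge\ell(u)$, and every input has coordinate sum at least 2. Taking the inner product of $\nabla E$ with $(1,\ldots,1)$ gives $|\nabla E|\ge4E/\sqrt n$. The flow lowers $E$ at rate $|\nabla E|^2$, and a step of (1.2) lowers it by at least $\eta|\nabla E|^2/2$. Hence $E\to0$, and Theorem 1 is proved. ∎

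## 4. Proof of Theorem 2

For the upper bound we use Canny's theorem [5]: given a semialgebraic set defined over the integers and two rational points in it, one can decide in polynomial space whether they lie in the same connected component.

In the variables $\xi_i=e^{2x_i}$ of [13], the error is rational. Introduce a variable for each intermediate result in its evaluation. This describes a homeomorphic copy of weight space by polynomially many quadratic conditions, with $E$ as a coordinate. Add one more coordinate $h$, and form

$$\{h=0,\ E\le E(x^0)\}\ \cup\ \{0\le h\le1,\ E\le E(x^0)-1\}\ \cup\ \{h=1\}.$$

The answer is yes exactly when $(x^0,0)$ and $(x^0,1)$ are connected in this set.

For hardness we use the variables $(y,v)$. Keep the terms of Section 2, with $w=p=0$. Replace the anchors by four copies of $y$, one copy of $-y$, and $K^9$ copies of the zero form. Pass to binary inputs by (2.3).

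As in [13, Lemma 3.1], the function $\psi(y)=4\ell(y)+\ell(-y)$ has its minimum at $y=\log4$, and this minimum is nondegenerate. Let $x^0$ be the point $y=\log4$, $v=0$, $\zeta=0$. Each $e^{2x_i^0}$ is then 1 or 2.

Put $F(y,v)=\sum_j\ell(u_j)$ and $\delta=16^{-k}$. Consider the region

$$|y-\log4|\le1/k,\qquad\sqrt n\,|\zeta|\le1/8,\qquad|v|_\infty\le1,\qquad T\le K^6. \tag{4.1}$$

By Taylor's formula and (B.1), the mean of $\ell(u_j+\langle b,\zeta\rangle)$ over the inputs of a form is at least $\ell(u_j)-C|\zeta|^2$. For the zero form it is at least $\ell(0)+|\zeta|^2/C$, by (3.2). There are only $O(K^8)$ nonzero forms. Hence in (4.1)

$$E/(4N)\ge F+|\zeta|^2, \tag{4.2}$$

and $E=4NF$ wherever $\zeta=0$. Expanding $\ell$ at $\pm\infty$ gives, in (4.1),

$$F=\text{const}+\psi(y)+2e^{-2ky}Q(v)+R,\qquad|R|,|\nabla_vR|\le\delta e^{-k}. \tag{4.3}$$

Suppose first that the orbit is not marked. Keep $y=\log4$ and $\zeta=0$. By Lemma 3.1(b) and the implicit function theorem, we can follow the curve $g=0$ from $X^0$, with $\tau$ increasing, until $T=K^6$. Its tangent is $V$. By Lemma 3.2 and (4.3), $F$ decreases strictly along it.

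Next increase $v_1$ alone until the margin of the trigger is zero, which happens at $v_1=(k/D)\log4$. On this segment the trigger contributes at most $-D\delta T/2\le-K^9\delta/2$ to $\partial F/\partial v_1$. All other forms together contribute $O(K^8\delta)$. So $F$ still decreases strictly. The loss $\ell$ of the trigger falls from nearly 1 to $1/4$, and hence $E$ falls by more than 1.

Now suppose that the orbit is marked, and follow any path from $x^0$ in $\{E\le E(x^0)\}$. While the path is in (4.1), formulas (4.2) and (4.3) give

$$\psi(y)-\psi(\log4)+|\zeta|^2+2e^{-2ky}Q\le-2\delta+2\delta e^{-k}.$$

As $Q\ge-K^6$, both $|y-\log4|$ and $|\zeta|$ are at most $CK^34^{-k}$. The same inequality then gives $Q\le-1/2$. By Lemma 3.2, $|v|_\infty\le1/4$ and $T<2$. So the path never leaves (4.1), and on it

$$E\ge E(x^0)-CN\delta>E(x^0)-1.$$

The sublevel set is closed and is semialgebraic in $\xi$, so it has finitely many components, all closed and path connected. Thus the component of $x^0$ is compact, and its lowest point is a local minimum of $E$. This minimum is not global: moving from $x^0$ to $v_1=(k/D)\log4$ again lowers $E$ by more than 1. ∎

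## Appendix A. Proof of Lemma 2.1

Take a deterministic one-tape machine deciding $\mathcal L$ in polynomial space, whose initial state is not halting. For a given word, join each configuration within the space bound to its successor. Neighbors in this graph can be listed in polynomial time. The component of the initial configuration is a tree containing exactly one halting configuration.

Following Lange, McKenzie, and Tapp [9], define a permutation $\kappa$ of the ordered adjacent pairs. It sends $(r,r')$ to $(r',r'')$, where $r''$ follows $r$ in the cyclic lexicographic order of the neighbors of $r'$. Let $\kappa$ fix all other bit strings. Both $\kappa$ and $\kappa^{-1}$ are computable in polynomial time, and on a tree $\kappa$ runs through all ordered adjacent pairs. So the word is rejected exactly when the orbit of the initial pair contains a pair whose first entry is rejecting.

By [3, 16], the value of a Boolean circuit can be added modulo 2 to a separate register by NOT, controlled-NOT, and Toffoli gates, with all work bits restored to zero. We thus obtain polynomially many gates $G_1,\ldots,G_H$ that do the following. They write into a flag bit whether the first entry is rejecting, and then erase the flag. They then replace the pair by its image under $\kappa$: they compute the image, erase the original using $\kappa^{-1}$, and swap registers.

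Define

$$\pi(R_1,\ldots,R_H)=(G_HR_H,\ G_1R_1,\ \ldots,\ G_{H-1}R_{H-1}).$$

Each gate is an involution on at most three bits, so $\pi$ is local. In $\beta^0$, let $R_j$ be the result of applying $G_1,\ldots,G_{j-1}$ to the initial pair with zero work bits. Under iteration of $\pi$, the register $R_j$ runs through exactly the results of applying these gates to the points of the $\kappa$-orbit. Take as the first bit the flag in the register where it has just been written. ∎

## Appendix B. Derivation of Formulas (3.3) and (3.4)

Let $\mathbf E$ denote the mean over the $N$ inputs (2.3) belonging to a vector $a$. Two distinct positions in one block are sent to a uniformly random pair of distinct positions. Two positions in different blocks are sent to independent uniform positions. If $\zeta_i$ is the part of $\zeta$ in block $i$, it follows that

$$\mathbf E\langle b,\zeta\rangle=0,\qquad\mathbf E\langle b,\zeta\rangle^2=\sum_i\frac{L^2-4a_i^2}{L(L-1)}\,|\zeta_i|^2. \tag{B.1}$$

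The second moment is at most $2|\zeta|^2$. For anchors and for $a=0$ it is at least $|\zeta|^2/2$.

First let $\eta=0$. We have $-\nabla E=8\sum_b\lambda(2\langle b,x\rangle)b$. Let $b^\perp$ be $b$ with its block means removed. In the rescaled time,

$$\dot q=\sum_j\mathbf E\big[\lambda(u_j+\langle b,\zeta\rangle)\big]a^j,\qquad
\dot\zeta=\Lambda\sum_j\mathbf E\Big[\big(\lambda(u_j+\langle b,\zeta\rangle)-\lambda(u_j)\big)b^\perp\Big], \tag{B.2}$$

where we used $\mathbf E\,b^\perp=0$. Since $|\langle b,\zeta\rangle|\le\sqrt n\,|\zeta|$, the first bound in (3.2) gives (3.3). The mean value theorem, (3.2), and (B.1) give

$$\langle\zeta,\dot\zeta\rangle\le\Lambda(CS-A/C)|\zeta|^2,\qquad|\dot\zeta|\le C\Lambda(A+S)|\zeta|. \tag{B.3}$$

As $\dot w\le2(A+S)$ and $\Lambda$ is large, (3.4) follows.

For $\eta>0$, derivatives are taken from the right, and the right sides of (B.2) are evaluated at the start of the current step. Within one step, each quantity $2\langle b,x\rangle$ changes by at most $C\eta nm\bar\lambda\le CK^{-28}\bar\lambda$. By (3.2), this accounts for the second summand in the bound on $e_j$.

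By the second bound in (B.3), $\zeta$ changes within one step by at most $C\eta m|\zeta|\le C|\zeta|/m$. This alters $\langle\zeta,\dot\zeta\rangle$ by at most $C\Lambda(A+S)|\zeta|^2/m$. So the first bound in (B.3), and hence (3.4), holds with adjusted constants. ∎
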